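\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Qa}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\pr}{\pi_{\mathrm{pr}}}
\newcommand{\fr}{\mathrm{fr}}

\begin{document}

\begin{center}
{\Large\textbf{How Large Must a Fitted Transport Be? The Worst-Case Cost of Multilevel Monte Carlo with Metropolis--Hastings Corrections}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
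We consider multilevel estimators for Bayesian inverse problems that move particles with a fitted transport and correct them with Metropolis--Hastings (MH) steps. Beh, Del Moral and Jasra introduced such a method and proved that a version with exact transports reaches a mean square error (MSE) $\delta^2$ at cost $\mathcal O(\delta^{-2})$. We determine what can be achieved when the transport has to be fitted. The posteriors live on a $d$-dimensional cube and have bounded misfit, a solve of accuracy $h$ costs $h^{-\zeta}$ with $0<\zeta<2$, and the observable is a Lipschitz function that the method does not see. The solver reaches the estimator only through $B$ fitted bits, draws from the coarsest posterior, and MH steps with proposal densities and fresh randomness. We prove that the optimal worst-case solver cost is, up to logarithmic factors,
\[
\delta^{-2}+\delta^{-2-\zeta}B^{-\zeta/2-(2+\zeta)/d}.
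\]
In particular, light Schr\"odinger bridges with a bounded number of components, stored with polylogarithmically many bits, have a worst-case exponent no better than that of single-level Monte Carlo. This persists on smooth problems when the proposals are of preconditioned Crank--Nicolson type. If the fit is made beforehand and must serve all Lipschitz observables at once, the optimal exponent for unlimited $B$ is $\max\{2,(2+\zeta)d/(d+2)\}$. The oracle exponent is then attainable exactly when $\zeta d\le4$.

\medskip
\noindent\textbf{Keywords:} Multilevel Monte Carlo, Light Schr\"odinger Bridges, Metropolis--Hastings, Bayesian Inverse Problems, Lower Bounds.
\end{abstract}

\section{Introduction}

When the likelihood of an inverse problem involves a partial differential equation \cite{stuart}, each evaluation of the posterior density calls a numerical solver. Multilevel Monte Carlo (MLMC) \cite{giles,heinrich} shifts most of these calls to coarse solvers. Beh, Del Moral and Jasra \cite{bdj} implement it by fitting a transport between consecutive posteriors and repairing the error of the fit with a few Metropolis--Hastings (MH) steps. They obtain the optimal cost for an oracle version with exact transports, and leave a sharp treatment of the fitted version open.

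The purpose of this article is to find how far any such treatment can go. We give lower bounds that hold for every way of fitting the transport, and a construction that attains the two main ones up to logarithmic factors. We first describe the setting.

\subsection{Discretized Bayesian inverse problems}\label{sec:problem}

Let $\X=[-1,1]^d$ carry the uniform prior $\pr$, and let $h_l=2^{-l}$. Fix $\Phi^*\ge4$ and $c_\Phi\ge1$. A \emph{problem} is a sequence of Borel misfits $\Phi_l:\X\to\RR$, $l\ge0$, that satisfies the following condition.
\begin{enumerate}[label=(H\arabic*),leftmargin=3.2em,series=hyp]
\item\label{H1} $0\le\Phi_l\le\Phi^*$ for $l\ge0$, and $\sup_\X|\Phi_l-\Phi_{l-1}|\le c_\Phi h_l$ for $l\ge1$.
\end{enumerate}
Put $\gamma_l=e^{-\Phi_l}$ and $\pi_l(dx)\propto\gamma_l(x)\pr(dx)$, and define $\pi$ in the same way from $\lim_l\Phi_l$. One evaluation of $\gamma_l$ costs $h_l^{-\zeta}$, where $0<\zeta<2$ throughout. The aim is to estimate $\pi(\varphi)=\int\varphi\,d\pi$ for Lipschitz $\varphi$.

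Condition \ref{H1} follows, with suitable constants, from assumption (A2) of \cite{bdj} on the forward maps. Conversely, all the problems in our lower bounds satisfy that assumption with fixed constants: take the scalar forward map $(2\Phi_l)^{1/2}$, zero data and unit noise. For a mean square error (MSE) $\delta^2$ there are two benchmarks. A single-level method makes $\delta^{-2}$ solves of accuracy $\delta$, at cost $\delta^{-2-\zeta}$. The oracle method of \cite[Corollaries 3.2 and 3.4]{bdj} has cost $\mathcal O(\delta^{-2})$.

\subsection{Background on corrected transport}\label{sec:tmh}

The method TransportMH \cite[Algorithm 2]{bdj} starts from independent draws $X_0^i\sim\pi_0$. At level $l$ it moves $N_l$ of the particles with the light Schr\"odinger bridge kernel \cite{lsb}
\[
K_{\theta_l}(x,dy)\propto e^{\langle x,y\rangle/\varepsilon_l}\,v_{\theta_l}(y)\,dy,
\]
where $v_{\theta_l}$ is a mixture of $J$ Gaussian densities, fitted with the weights $\gamma_l/\gamma_{l-1}$. Each moved particle then makes $n_l$ MH steps with target $\pi_l$, which gives $X_l^i$. The proposal is of preconditioned Crank--Nicolson (pCN) type,
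\begin{equation}\label{eq:pcn}
q(x,\cdot)=\mathcal N\big(\bar x+\rho(x-\bar x),\,(1-\rho^2)\Sigma\big),\qquad 0\le\rho<1,
\end{equation}
with $\bar x$ and the positive definite matrix $\Sigma$ computed from the particle cloud. The output is the paired estimator
\begin{equation}\label{eq:paired}
\widehat\pi_L(\varphi)=\frac1{N_0}\sum_{i=1}^{N_0}\varphi(X_0^i)+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}\{\varphi(X_l^i)-\varphi(X_{l-1}^i)\}.
\end{equation}
No value of $\gamma_l$ appears in \eqref{eq:paired}. A fine solve affects the estimate only through the fitted parameters or through a decision to accept or reject. Our lower bounds measure how much these two channels can carry.

\subsection{Related work, contributions and paper structure}

Multilevel methods for posteriors usually rely on importance weights \cite{mlsmc} or on coupled chains \cite{dkst,mnt}. For TransportMH, \cite[Corollaries 3.6 and 3.7]{bdj} bound the MSE in terms of the fitting errors, without deriving a cost. The closest later result that we know of is due to Madrigal-Cianci \cite{mc26}. For a learned map near the identity, he shows that the level variance is of first order in the level increment under an independence MH correction, and of second order under importance weighting. These are expansions for two particular estimators, and do not bound the cost of a class of methods.

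Lower bounds for Metropolis chains mostly concern autocorrelation or mixing for one target \cite{cps,lst}. Math\'e and Novak \cite{mn} bound the complexity of integration against an unnormalized density at one level, using the averaging technique of Bakhvalov \cite{bakh}. Lower bounds on sampling are known with noisy oracles \cite{cbl} and with a limited number of bits about the target \cite{liu}. We also use Bakhvalov's technique, together with the mutual information argument of estimation under communication constraints \cite{zdjw}. The additional ingredient is a bound on the information in one MH decision.

Within the model of Section~\ref{sec:model}, our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the optimal worst-case cost for every size of the fit, up to logarithmic factors. The lower bound allows fitting and tuning on the particles themselves.
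\item Theorem~\ref{thm:frozen} does the same for the MSE conditional on a fit made beforehand, which is the quantity analyzed in \cite{bdj}. A critical dimension $4/\zeta$ appears.
\item Theorem~\ref{thm:smooth} gives a lower bound on smooth problems for pCN proposals.
\item Corollary~\ref{cor:tmh} shows that TransportMH, with a subpolynomial number of stored bits, has no polynomial gain over single-level Monte Carlo in the worst case.
\end{itemize}
Section~\ref{sec:method} defines the model and the construction. Section~\ref{sec:analysis} states the results and proves the lower bounds, and Section~\ref{sec:disc} discusses their scope. The remaining proofs are in the appendix.

\section{Multilevel Estimation with a Fit of Limited Size}\label{sec:method}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\Lip$ for the $1$-Lipschitz functions on $\RR^d$. The partition of $\X$ into $2^{jd}$ cubes of side $2\cdot2^{-j}$ is $\Qa_j$, and $c_Q$ is the center of a cube $Q$. Relative entropy $\KL$ and mutual information $I$ use natural logarithms, and $d_H$ is the Hamming distance. The relation $u\lesssim w$ means $u\le Cw$, and $u\asymp w$ means $u\lesssim w\lesssim u$. Constants depend only on $d$, $\zeta$, $\Phi^*$, $c_\Phi$ and, where it appears, the smoothness $s$.

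\subsection{Schemes with fitted bits and Metropolis--Hastings steps}\label{sec:model}

A \emph{scheme} consists of two randomized algorithms, a sampler and a fitter. Their rules are measurable, their computing power is unlimited, and they stop after finitely many operations whatever answers they receive. The sampler cannot evaluate the $\gamma_l$. It keeps a \emph{record} of its random numbers and of the answers to the following operations, which it may call adaptively and in any order.
\begin{enumerate}[label=(\alph*)]
\item \emph{Initial draw.} It receives an independent draw from $\pi_0$, at cost $1$.
\item \emph{MH step.} It chooses a level $l$, a point $x$ and a transition density $q$ with respect to Lebesgue measure on $\RR^d$. With fresh randomness, $Y\sim q(x,\cdot)$ is drawn and accepted with probability
\[
\min\Big\{1,\frac{\gamma_l(Y)q(Y,x)}{\gamma_l(x)q(x,Y)}\Big\}.
\]
It receives $Y$ and the decision, at cost $h_l^{-\zeta}$. A proposal outside $\X$ is rejected, and a proposal in $\X$ from a point outside $\X$ is accepted.
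\item \emph{Fit.} It receives one bit from the fitter. The fitter sees the record and has a private memory. It may draw from $\pi_0$ at cost $1$, and evaluate any $\gamma_l$ at any point at cost $h_l^{-\zeta}$.
\end{enumerate}
The sampler finally returns a finitely supported signed measure $\widehat\pi$. Neither algorithm is told $\varphi$. The scheme has \emph{size} $B$ if (c) is called at most $B$ times. For $B=\infty$ we let the fitter return real vectors without restriction. The scheme has \emph{budget} $W$ if the total cost never exceeds $W$. Its error $e$ is defined by
\[
e^2=\sup_{\text{problems}}\ \sup_{\varphi\in\Lip}\E\big[\{\widehat\pi(\varphi)-\pi(\varphi)\}^2\big].
\]
A scheme is \emph{frozen} if all calls to (c) are made before the sampler does anything else. With $\theta$ the collection of their answers, we then also define
\[
e_\fr^2=\sup_{\text{problems}}\ \E\Big[\sup_{\varphi\in\Lip}\E\big[\{\widehat\pi(\varphi)-\pi(\varphi)\}^2\,\big|\,\theta\big]\Big].
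\]
Let $\mathcal W(\delta,B)$ be the infimum of the budgets of schemes of size $B$ with $e\le\delta$. Let $\mathcal W_\fr(\delta,B)$ be the same infimum over frozen schemes with $e_\fr\le\delta$.

We make three comments on the model.
\begin{itemize}
\item TransportMH is a scheme. The fitter supplies the stored mixture parameters, and the values of $n_l$ and $\rho$ that depend on the weights. The transport moves and the statistics of the cloud are free computations of the sampler.
\item Under assumption (A4) of \cite{bdj} the fit is independent of the particles. The proofs of Corollaries 3.6 and 3.7 there condition on it and treat all Lipschitz $\varphi$ together. Hence $e_\fr$ is the error that those results control.
\item Importance weights in the estimator, chains that share a proposal between two levels, and proposals that call the solver are not operations of the sampler. The lower bounds do not apply to methods that use them.
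\end{itemize}

\subsection{Transport followed by local corrections}\label{sec:alg}

We now describe the scheme that gives the upper bounds. Put $\bar\gamma_l=e^{-c_\Phi h_l}\gamma_l$. By \ref{H1}, $1\le\bar\gamma_l/\bar\gamma_{l-1}\le e^{2c_\Phi h_l}$. Therefore the functions $f_1=\bar\gamma_1$ and $f_l=\bar\gamma_l-\bar\gamma_{l-1}$, $l\ge2$, and the measures $F_l=f_l\pr$ satisfy
\begin{equation}\label{eq:f}
0\le f_l\le2c_\Phi h_l,\qquad F_1+\dots+F_l\propto\pi_l .
\end{equation}
Algorithm~\ref{alg} approximates each $F_l$ by one atom per cube. A particle placed on an atom of level $l$ waits there until that level. From then on it makes MH steps inside cubes that shrink as the solves become more expensive.

\begin{algorithm}[htbp]
\caption{Atomic transport followed by local Metropolis--Hastings steps}\label{alg}
\begin{algorithmic}[1]
\Require levels $1\le\ell\le L$, resolutions $j_1\le\dots\le j_\ell\le j$, sizes $N_0\ge\dots\ge N_L$, number of steps $n$
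\For{$l=1,\dots,L$}
\State draw $Z_l^1,\dots,Z_l^{N_l}$ i.i.d.\ from $\pr$ and set $\widetilde F_l=N_l^{-1}\sum_if_l(Z_l^i)\delta_{Z_l^i}$
\State for each $Q\in\Qa_j$ with $\widetilde F_l(Q)>0$, draw $z_{l,Q}\sim\widetilde F_l(\cdot\mid Q)$ independently
\State set $\widehat F_l=\sum_Q\widetilde F_l(Q)\delta_{z_{l,Q}}$
\EndFor
\State let $K_1(x,\cdot)\propto\widehat F_1+\dots+\widehat F_L$, and let $K_l$ be the identity for $l\ge2$
\State draw $X_0^1,\dots,X_0^{N_0}$ i.i.d.\ from $\pi_0$
\For{$l=1,\dots,\ell$ and $i=1,\dots,N_l$}
\State move $X_{l-1}^i$ with $K_l$, then with $n$ steps of $M_l$, to obtain $X_l^i$
\EndFor
\State \Return the paired estimator \eqref{eq:paired} with horizon $\ell$
\end{algorithmic}
\end{algorithm}

Here $M_l$ is the MH kernel for $\pi_l$ that proposes uniformly in the cube of $\Qa_{j_l}$ containing the current point. The exceptions are the atoms of $\widehat F_{l+1},\dots,\widehat F_L$, from which it proposes outside $\X$ and so does not move. The ingredients are classical: mixture representations from series \cite{devroye}, one random point per cube \cite{haber}, independence samplers \cite{mt}, and the multigrid principle of leaving the small scales to local moves \cite{gs}.

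\section{Mathematical Analysis}\label{sec:analysis}

Section~\ref{sec:results} states the results. Section~\ref{sec:info} builds the hard problems and bounds what an MH step reveals about them, and Section~\ref{sec:lower} deduces the lower bounds.

\subsection{Optimal cost}\label{sec:results}

Let $B\in\{1,2,\dots\}\cup\{\infty\}$, and write
\[
\kappa=\frac\zeta2+\frac{2+\zeta}d,\qquad B_\delta=\min\big\{B,\ \delta^{-2d/(d+2)}\big\}.
\]
The first theorem shows how the cost passes from the single-level benchmark to the oracle benchmark as the fit grows.

\begin{theo}\label{thm:main}
There exist $C<\infty$ and $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $B$,
\[
\frac{\delta^{-2}+\delta^{-2-\zeta}B^{-\kappa}}{C\log(1/\delta)}\le\mathcal W(\delta,B)\le\big(\delta^{-2}+\delta^{-2-\zeta}B^{-\kappa}\big)\log^C(1/\delta).
\]
\end{theo}

Up to logarithmic factors, $\delta^{-\zeta/\kappa}$ fitted bits are thus necessary and sufficient for the oracle cost. For $\zeta=1$ this is $\delta^{-2d/(d+6)}$. For the conditional error the size of the fit is not the only obstacle, because the training solves also become expensive.

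\begin{theo}\label{thm:frozen}
There exist $C<\infty$ and $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $B$,
\[
\frac{\delta^{-2}+\delta^{-2-\zeta}B_\delta^{-(2+\zeta)/d}}{C\log(1/\delta)}\le\mathcal W_\fr(\delta,B)\le\big(\delta^{-2}+\delta^{-2-\zeta}B_\delta^{-(2+\zeta)/d}\big)\log^C(1/\delta).
\]
In particular $\mathcal W_\fr(\delta,\infty)=\delta^{-\max\{2,(2+\zeta)d/(d+2)\}+o(1)}$. Moreover, a frozen scheme that makes no MH step and has $e_\fr\le\delta$ needs a budget of at least $\delta^{-d}/C$.
\end{theo}

For $d\ge3$ and the error $e_\fr$, a fit combined with MH steps therefore has a strictly better exponent than either ingredient alone. In this sense the design of \cite{bdj} is justified. The exponent equals $2$ only when $\zeta d\le4$.

The hard problems for these two theorems have a rough misfit, which is what lets us treat every proposal density. For pCN proposals, roughness is not needed. For an integer $s\ge1$, consider the following condition.
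\begin{enumerate}[resume*=hyp]
\item\label{H2} $\Phi_0(x)=3-\|x\|^2/d$, and for $l\ge1$ the function $\Phi_l-\Phi_{l-1}$ is smooth, with all partial derivatives of order $0,\dots,s$ bounded in absolute value by $h_l$.
\end{enumerate}

\begin{theo}\label{thm:smooth}
For each $s\ge1$ there is $c>0$ with the following property. Let $\delta B^{1/2+(s+1)/d}\le c$. Consider a scheme of size $B$ and budget $W$ whose proposals all have the form \eqref{eq:pcn}, with $(\bar x,\Sigma,\rho)$ chosen freely at each step. If its MSE is at most $\delta^2$ for all $\varphi\in\Lip$ and all problems satisfying \ref{H1}--\ref{H2}, then
\[
W\ge\frac{c\,\delta^{-2-\zeta}B^{-\kappa-(2+s\zeta)/d}}{\log(1/\delta)}.
\]
\end{theo}

We now apply these bounds to TransportMH. The training loss, the optimizer, the entropic parameters, the numbers of steps and the sample sizes are arbitrary.

\begin{cor}\label{cor:tmh}
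Run TransportMH with $J$ components per level, storing with $p$ bits each mixture parameter and each tuning parameter that depends on the weights. Suppose that it has budget $W$ and $e\le\delta$, and let $\delta\to0$.
\begin{enumerate}[label=(\roman*)]
\item We have $W\gtrsim\delta^{-2-\zeta}(Jp)^{-\kappa}\log^{-1-\kappa}(1/\delta)$.
\item If $Jp=\delta^{-o(1)}$, then $W\ge\delta^{-2-\zeta+o(1)}$. If the pCN steps are made in the coordinates of $\X$, this holds even when the accuracy is required only under \ref{H1}--\ref{H2}, for any fixed $s$.
\item Suppose that $p=\delta^{-o(1)}$, that $N_1\gtrsim\delta^{-2}$ as in the allocation of \cite{bdj}, and that each transport move is charged a further $J$ units. Then, for every choice of $J$, the total cost is at least $\delta^{-2-\zeta/(1+\kappa)+o(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
We may assume $W\le\delta^{-4}$. The method evaluates $\gamma_L$, so $2^{\zeta L}\le W$ and $L\lesssim\log(1/\delta)$. It stores $\mathcal O(J)$ numbers per level, so it has size $B\lesssim Jp\log(1/\delta)$. Theorems~\ref{thm:main} and~\ref{thm:smooth} give (i) and (ii). In (iii) the total cost is at least $\delta^{o(1)}\max\{\delta^{-2}J,\delta^{-2-\zeta}J^{-\kappa}\}$, and this maximum is smallest at $J=\delta^{-\zeta/(1+\kappa)}$.
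\end{proof}

\subsection{The information in a Metropolis--Hastings step}\label{sec:info}

We hide $m$ signs in the increment of the misfit at one level. Fix a nonzero $\psi\in C_c^\infty((-1,1)^d)$ that is odd in $x_1$, with $|\psi|\le1/3$ and $\|\nabla\psi\|\le1/3$. Let $j\ge0$, $r=2^{-j}$ and $m=r^{-d}$. We use two choices of a base function $b:\X\to[0,1]$ and of bumps $\psi_Q$, $Q\in\Qa_j$.
\begin{itemize}
\item \emph{Rough family.} Let $\psi_Q(x)=\psi((x-c_Q)/r)$, and put $\mathsf t(x)=|x_1-c_{Q,1}|/r$ for $x\in Q$. For an integer $\nu$, to be chosen later, let $b(x)=U_{\lfloor\nu\mathsf t(x)\rfloor}$, where $U_0,\dots,U_\nu$ are independent and uniform on $[0,1]$. We call the sets on which $\lfloor\nu\mathsf t\rfloor$ is constant \emph{slabs}.
\item \emph{Smooth family.} Let $b(x)=1-\|x\|^2/d$ and $\psi_Q(x)=e^{b(x)-1}\psi((x-c_Q)/r)$.
\end{itemize}
For $\tau\in[-1,1]^{\Qa_j}$ put $g_\tau=\sum_Q\tau_Q\psi_Q$, extended by zero to $\RR^d$. In both families $|g_\tau|\le1/3$ and $rg_\tau\in\Lip$. Fix a level $l\ge1$ and an amplitude $0<a\le h_l$. Let $\sigma$ be uniform on $\{-1,1\}^{\Qa_j}$ and independent of $b$, and set
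\begin{equation}\label{eq:hard}
\Phi_k=2+b\quad(k<l),\qquad\Phi_k=2+b-ag_\sigma\quad(k\ge l).
\end{equation}
These misfits take values in $[1,4]$ and satisfy \ref{H1}. Write $\pi^\sigma$ for the limiting posterior.

In both families $\pi_0(\psi_Q)=0$. In the rough one this is because $b$ is even and $\psi_Q$ is odd about the mid-plane of $Q$. In the smooth one it is because $\int\psi=0$. Also $\pi_0(\psi_Q^2)\ge e^{-3}\pr(\psi^2)/m$. Since $u(e^{au}-1)\ge ae^{-a}u^2$ for $|u|\le1$, and $a\le1/2$, we get
\begin{equation}\label{eq:sep}
\sigma_Q\,\pi^\sigma(\psi_Q)=\frac{\pi_0\big(\sigma_Q\psi_Q\,(e^{a\sigma_Q\psi_Q}-1)\big)}{\pi_0(e^{ag_\sigma})}\ge\frac{c_0a}m,\qquad c_0=e^{-4}\pr(\psi^2).
\end{equation}

The next lemma compares an MH decision with one that does not depend on the perturbation. Write $\alpha(\lambda)=\min\{1,e^\lambda\}$. For $0<v\le1$, let $\bar\alpha(\lambda,v)=1$ if $\lambda\ge v$, and $\bar\alpha(\lambda,v)=e^{-v}\alpha(\lambda)$ otherwise.

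\begin{lem}\label{lem:one}
If $|\lambda'-\lambda|\le v$, the Bernoulli law with parameter $\alpha(\lambda')$ has relative entropy at most $82v^2/(v+|\lambda|)$ with respect to the one with parameter $\bar\alpha(\lambda,v)$.
\end{lem}
\begin{proof}
If $\lambda\ge v$, both parameters equal $1$. Otherwise $1\le\alpha(\lambda')/\bar\alpha\le e^{2v}$ and $\bar\alpha=e^{-v-\lambda_-}$, where $\lambda_-=\max\{-\lambda,0\}$. The relative entropy is at most the $\chi^2$ divergence, which is
\[
\frac{(\alpha(\lambda')-\bar\alpha)^2}{\bar\alpha(1-\bar\alpha)}\le\frac{(e^{2v}-1)^2}{e^{v+\lambda_-}-1}\le\frac{41v^2}{v+\lambda_-}.
\]
Finally, $v+\lambda_-\ge(v+|\lambda|)/2$ when $\lambda<v$.
\end{proof}

Run a scheme on the random problem \eqref{eq:hard}. Call an MH step \emph{informative} if its level is at least $l$ and $x,Y\in\X$. For such a step let
\[
\lambda=b(x)-b(Y)+\log\frac{q(Y,x)}{q(x,Y)},\qquad
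v=\begin{cases}a&\text{in the rough family,}\\(a/r)\|Y-x\|&\text{in the smooth family.}\end{cases}
\]
In the smooth family we always take $a/r\le1/(2\sqrt d)$, so that $v\le1$. The true logarithmic acceptance ratio is within $v$ of $\lambda$. If $\lambda=-\infty$, the step is rejected for every $\sigma$ and contributes zero below. Define
\[
\mathcal D=\E\sum_{\text{informative steps}}\frac{82v^2}{v+|\lambda|}.
\]
A step with $\lambda=0$ contributes a term of order $v$. The following lemma shows that the sampler cannot aim at such steps, so that the average contribution is almost of order $v^2$.

\begin{lem}\label{lem:info}
Consider a scheme with budget $W$.
\begin{enumerate}[label=(\roman*)]
\item In the rough family, $\nu$ can be chosen, depending on the scheme and on $(j,l,a)$, so that $\mathcal D\lesssim Wh_l^\zeta\,a^2\log(1/a)$.
\item In the smooth family, if all proposals have the form \eqref{eq:pcn}, then $\mathcal D\lesssim Wh_l^\zeta\,(a/r)^2\log(r/a)$.
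\end{enumerate}
\end{lem}

An accurate scheme, on the other hand, has to learn most of the signs.

\begin{lem}\label{lem:decode}
Consider a scheme of size $B$ and budget $W$, with errors taken over the problems \eqref{eq:hard} of either family.
\begin{enumerate}[label=(\roman*)]
\item If $e\le\delta$ and $a\ge2\delta\sqrt m/(c_0r)$, then $m\le8(B+\mathcal D)$.
\item If the scheme is frozen, $e_\fr\le\delta$, $a\ge80\delta/(c_0r)$ and $\mathcal D\le1/128$, then $m\le8\min\{B,Wh_l^\zeta\}$.
\end{enumerate}
\end{lem}
\begin{proof}
We use Fano's inequality coordinate by coordinate \cite{ct}. If $\widehat\sigma$ is a function of $(Z,b)$ and $\E\,d_H(\widehat\sigma,\sigma)\le m/4$, then
\begin{equation}\label{eq:fano}
I(\sigma;Z\mid b)\ge m\big(\log2-\tfrac14\log4-\tfrac34\log\tfrac43\big)\ge m/8 .
\end{equation}

(i) Average the MSE for $\varphi=rg_\tau$ over $\tau\in\{-1,1\}^{\Qa_j}$. The cross terms vanish, so
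\[
r^2\sum_Q\E\big[\{\widehat\pi(\psi_Q)-\pi^\sigma(\psi_Q)\}^2\big]\le\delta^2 .
\]
Let $\widehat\sigma_Q$ be the sign of $\widehat\pi(\psi_Q)$. By \eqref{eq:sep}, $\E\,d_H(\widehat\sigma,\sigma)\le\delta^2m^2/(c_0ra)^2\le m/4$. Hence the final record $\mathcal R$ satisfies $I(\sigma;\mathcal R\mid b)\ge m/8$.

Let $\PP_{\sigma,b}$ be the conditional law of $\mathcal R$. Let $\bar\PP_b$ be the law of the record when the fitted bits are replaced by fair coins and informative steps are accepted with probability $\bar\alpha(\lambda,v)$. This law does not depend on $\sigma$. In the chain rule for $\KL(\PP_{\sigma,b}\|\bar\PP_b)$, a fitted bit contributes at most $\log2$, an informative decision is bounded by Lemma~\ref{lem:one}, and every other entry contributes zero. Thus
\[
I(\sigma;\mathcal R\mid b)\le\E\,\KL(\PP_{\sigma,b}\|\bar\PP_b)\le B+\mathcal D .
\]

(ii) Let $\PP_{\sigma,b,\theta}$ be the law of the record when the sampler is given $\theta$ and run on the problem $(\sigma,b)$. Let $\bar\PP_{b,\theta}$ be its version with acceptance probabilities $\bar\alpha$. As above, $\E\,\KL(\PP_{\sigma,b,\theta}\|\bar\PP_{b,\theta})\le\mathcal D$. Call $\sigma'$ \emph{good} for $(b,\theta)$ if
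\[
\KL(\PP_{\sigma',b,\theta}\|\bar\PP_{b,\theta})\le\tfrac18,\qquad
\max_{\tau\in\{-1,0,1\}^{\Qa_j}}\E_{\sigma',b,\theta}\big[\{\widehat\pi(rg_\tau)-\pi^{\sigma'}(rg_\tau)\}^2\big]\le16\delta^2 .
\]
By Markov's inequality, the true $\sigma$ is good with probability at least $7/8$.

Let $\sigma'$ and $\sigma''$ both be good, and let $\varphi=rg_\tau$ with $\tau=(\sigma'-\sigma'')/2$. By Pinsker's inequality, their two laws are within $1/2$ in total variation. Under each law, $\widehat\pi(\varphi)$ is within $10\delta$ of its own target with probability at least $0.84$. These two events must intersect, so \eqref{eq:sep} gives
\[
20\delta\ge\pi^{\sigma'}(\varphi)-\pi^{\sigma''}(\varphi)\ge2c_0ra\,d_H(\sigma',\sigma'')/m .
\]
Thus $d_H(\sigma',\sigma'')\le m/8$. Let $\widehat\sigma$ be the first good vector, or a fixed vector if there is none. Then $\E\,d_H(\widehat\sigma,\sigma)\le m/4$, and \eqref{eq:fano} gives $I(\sigma;\theta\mid b)\ge m/8$.

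Clearly $I(\sigma;\theta\mid b)\le B$. Now condition on $b$, on the fitter's random numbers and on its draws from $\pi_0$, which together are independent of $\sigma$. An evaluation below level $l$ has a known answer. An evaluation at level $l$ or above has at most two possible answers, and there are at most $Wh_l^\zeta$ of them. So $\theta$ takes at most $2^{Wh_l^\zeta}$ values, and $I(\sigma;\theta\mid b)\le Wh_l^\zeta$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

The term $\delta^{-2}$ is the usual Monte Carlo lower bound \cite{bakh}. The appendix proves it in our model for completeness.

\begin{lem}\label{lem:mc}
For $\delta\le1/32$ and every $B$, we have $\mathcal W_\fr(\delta,B)\ge\mathcal W(\delta,B)\gtrsim\delta^{-2}$.
\end{lem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mc} we may take $B<\infty$, and need only treat the second term. Choose the smallest $j$ with $m\ge16B$, and put $a_*=2\delta\sqrt m/(c_0r)$. Then
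\[
ma_*^{-2-\zeta}\asymp\delta^{-2-\zeta}B^{-\kappa}.
\]
If $a_*>1/2$, this quantity is $\lesssim ma_*^{-2}\lesssim\delta^{-2}$, and Lemma~\ref{lem:mc} applies. Otherwise choose $l\ge1$ with $a_*\le h_l<2a_*$, and use the rough family with $a=h_l$. Lemmas~\ref{lem:decode}(i) and~\ref{lem:info}(i) give
\[
m/16\le\mathcal D\lesssim Wa^{2+\zeta}\log(1/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:frozen}]
Choose the smallest $j$ with $m\ge16B_\delta$, and put $a_*=80\delta/(c_0r)$. Then $a_*\lesssim\delta^{d/(d+2)}$, so for small $\delta$ there is $l\ge1$ with $a_*\le h_l<2a_*$. Use the rough family with $a=h_l$, and note that
\[
a^{-2-\zeta}\asymp\delta^{-2-\zeta}B_\delta^{-(2+\zeta)/d}.
\]
If $\mathcal D>1/128$, Lemma~\ref{lem:info}(i) gives $W\gtrsim a^{-2-\zeta}/\log(1/\delta)$. Otherwise Lemma~\ref{lem:decode}(ii) gives $m\le8B$ and $m\le8Wa^\zeta$. The first inequality forces $B_\delta=\delta^{-2d/(d+2)}$. Hence $r^{d+2}\le\delta^2$ and $m\ge r^2\delta^{-2}\ge a^{-2}$. The second inequality then gives $W\ge a^{-2-\zeta}/8$. Lemma~\ref{lem:mc} supplies the term $\delta^{-2}$.

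Without MH steps, $\mathcal D=0$. Take $l=1$, $a=1/2$ and the smallest $r=2^{-j}$ with $r\ge160\delta/c_0$. Lemma~\ref{lem:decode}(ii) gives $W\ge m/8\gtrsim\delta^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose $j$ and $a_*$ as for Theorem~\ref{thm:main}, and use the smooth family. There is $C_s\ge2\sqrt d$ such that the derivatives of $g_\sigma$ of order at most $s$ are bounded by $C_sr^{-s}$. With $a=h_lr^s/C_s$, the problems \eqref{eq:hard} satisfy \ref{H2}, and $a/r\le1/(2\sqrt d)$. If $c$ is small enough, the hypothesis on $\delta$ gives $C_sa_*r^{-s}\le1/2$, so we can choose $l\ge1$ with $a_*\le a<2a_*$. Lemmas~\ref{lem:decode}(i) and~\ref{lem:info}(ii) give
\[
m/16\le\mathcal D\lesssim W(ar^{-s})^\zeta(a/r)^2\log(1/\delta).
\]
Therefore $W\gtrsim ma_*^{-2-\zeta}r^{2+s\zeta}/\log(1/\delta)$, which is the claim.
\end{proof}

\section{Discussion}\label{sec:disc}

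In the worst case, the multilevel gain of a corrected transport is set by the amount of information stored in the fit. As an illustration, take $d=50$ and $\zeta=1$, the values in the elliptic example of \cite{bdj}. The oracle cost then needs about $\delta^{-1.79}$ fitted bits. A mixture of bounded size, stored with polylogarithmically many bits, costs at least $\delta^{-3+o(1)}$. Under the assumptions of Corollary~\ref{cor:tmh}(iii), a mixture of any size costs at least $\delta^{-2.64}$. The best exponent for a frozen fit that serves all observables is $75/26\approx2.88$.

These are statements about a class of problems, with constants that depend on $d$. The hard problem depends on $\delta$ and on the scheme, and we do not claim that the finite-element example of \cite{bdj} is hard. The results are consistent with the oracle theorem of that paper, and with its numerical gains, which come from the coarse levels. They show that a better rate for the fitted method must use more than its assumptions. A discretization error with a low-dimensional form is one candidate, and a fit adapted to a single observable is another.

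Algorithm~\ref{alg} serves to show sharpness. Its first transport uses training solves from all levels, and it does not minimize the light Schr\"odinger bridge loss. We have not shown that this loss attains the same exponents. The logarithmic factors, and the best power of $B$ in Theorem~\ref{thm:smooth}, also remain open.

\appendix
\section{Proofs for Section~\ref{sec:analysis}}

\begin{proof}[Proof of Lemma~\ref{lem:info}(i)]
\emph{Revealing the base function.} Generate each draw from $\pi_0$ by proposing from $\pr$ and accepting with probability $\gamma_0\ge e^{-3}$. The whole run, fitter included, then accesses $b$ only through point values, and almost surely through finitely many. In an MH step we inspect $b(x)$ before drawing $Y$.

Let $U'_1,U'_2,\dots$ be independent and uniform on $[0,1]$. In experiment $\nu$, give the value $U'_i$ to the $i$th distinct slab inspected. This reproduces the law of the run on the rough family. In experiment $\infty$, give the value $U'_i$ to the $i$th distinct value of $\mathsf t$ inspected. Use the same $\sigma$ and the same other random numbers in all experiments.

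Experiment $\infty$ inspects finitely many values of $\mathsf t$. For all large $\nu$ they lie in distinct slabs, and then experiments $\nu$ and $\infty$ coincide. Since proposals have densities, in experiment $\infty$ every proposal in $\X$ almost surely has a new value of $\mathsf t$. Let $p_\nu$ be the probability that, in experiment $\nu$, some MH proposal falls in a slab already inspected. We have shown that $p_\nu\to0$. Fix $\nu$ with $p_\nu\le a$.

\emph{Summing over the steps.} When $Y$ falls in a new slab, $\lambda=c-U$, where $c$ is determined by the past and by $Y$, and $U$ is an independent uniform variable. For every $c$,
\[
\E\frac{a^2}{a+|c-U|}\le2a^2\log(1+1/a).
\]
Any other informative step has $a^2/(a+|\lambda|)\le a$. At most $Wh_l^\zeta$ steps are made at level $l$ or above. Hence
\[
\mathcal D\le82\,Wh_l^\zeta\big\{2a^2\log(1+1/a)+ap_\nu\big\}\lesssim Wh_l^\zeta a^2\log(1/a).\qedhere
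\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}(ii)]
Put $\epsilon=a/r$. It suffices to show that, uniformly in $x\in\X$ and $(\bar x,\Sigma,\rho)$,
\begin{equation}\label{eq:goal}
\int_\X\frac{v^2}{v+|\lambda|}\,q(x,y)\,dy\lesssim\epsilon^2\log(1/\epsilon).
\end{equation}
The proposal is reversible for $\mathcal N(\bar x,\Sigma)$, so $\lambda=w(y)-w(x)$ with
\[
w(z)=\|z\|^2/d+\tfrac12(z-\bar x)^\top\Sigma^{-1}(z-\bar x).
\]
The region $|\lambda|>1$ contributes at most $4d\epsilon^2$ to \eqref{eq:goal}.

\emph{Centering the proposal.} Where $|\lambda|\le1$, we have $|\log\{q(y,x)/q(x,y)\}|\le2$, so $q(x,y)\le e\{q(x,y)q(y,x)\}^{1/2}$. Let $x'=\Sigma^{-1/2}(x-\bar x)$ and $y'=\Sigma^{-1/2}(y-\bar x)$. Then
\[
\|y'-\rho x'\|^2+\|x'-\rho y'\|^2\ge\tfrac12(1+\rho)^2\|y'-x'\|^2\ge\tfrac12\|y'-x'\|^2 .
\]
Hence $\{q(x,y)q(y,x)\}^{1/2}$ is at most $2^d$ times the density at $y$ of $\mathcal N(x,4(1-\rho^2)\Sigma)$. It is therefore enough to prove \eqref{eq:goal} with this law in place of $q(x,\cdot)$.

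\emph{Integration along rays.} Under this law $y=x+t\omega$, where $t$ has the $\chi_d$ distribution and is independent of the random vector $\omega\neq0$. Given $\omega$, we have $\lambda=Ht(t-t_0)$ for some $t_0\in\RR$ and some $H\ge\|\omega\|^2/d$. Also $v=\epsilon t\|\omega\|$, and $y\in\X$ implies $t\|\omega\|\le2\sqrt d$. Thus
\[
\frac{v^2}{v+|\lambda|}\le\frac{\epsilon^2t}{\epsilon/\|\omega\|+|t-t_0|/d}\le2d\epsilon^2\,\frac{t}{\epsilon t+|t-t_0|}.
\]
The last fraction is at most $2$ when $|t-t_0|\ge t/2$. Otherwise $t_0>0$ and $2t_0/3<t<2t_0$. The product of $t$ and the $\chi_d$ density is bounded, so the expectation of the fraction over this range is at most a constant times
\[
\int_{-t_0}^{t_0}\frac{du}{2\epsilon t_0/3+|u|}=2\log\Big(1+\frac3{2\epsilon}\Big).
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
The first inequality follows from $e\le e_\fr$. For the second, let $j\ge1$ and take $\gamma_l=e^{-2}(1+\xi_Q/2)$ on $Q\in\Qa_j$, for every $l$. The $\xi_Q\in\{-1,1\}$ are independent, with mean $\pm16\delta\,\mathrm{sign}(c_{Q,1})$ under two hypotheses $\pm$. For $\varphi(x)=x_1$, the law of large numbers gives $\pi(\varphi)\to\pm4\delta$ in probability as $j\to\infty$. For large $j$, Chebyshev's inequality shows that the sign of $\widehat\pi(\varphi)$ identifies either hypothesis with probability at least $3/4$. By Pinsker's inequality, the two laws of the run have relative entropy at least $1/2$.

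With the draws from $\pi_0$ generated by rejection, the run uses at most $e^3W$ point values of the density on average. Each reveals at most one new sign, which contributes $\lesssim\delta^2$ to the relative entropy. Hence $W\delta^2\gtrsim1$.
\end{proof}

The upper bounds rest on the following analysis of Algorithm~\ref{alg}.

\begin{prop}\label{prop:upper}
Let $\delta\le1/4$ and $L=\lceil\log_2(1/\delta)\rceil$, and let $m=2^{jd}\le\delta^{-2d/(d+2)}$. With suitable parameters and rounding, Algorithm~\ref{alg} is a frozen scheme of size $\mathcal O(mL^2)$ that satisfies whichever of the following is required:
\begin{enumerate}[label=(\roman*)]
\item $e\lesssim L^2\delta$, with budget $\lesssim L^2(\delta^{-2}+\delta^{-2-\zeta}m^{-\kappa})$;
\item $e_\fr\lesssim L^2\delta$, with budget $\lesssim L^2(\delta^{-2}+\delta^{-2-\zeta}m^{-(2+\zeta)/d})$.
\end{enumerate}
\end{prop}
\begin{proof}
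\emph{Parameters and cost.} Let $r=2^{-j}$, so that $r^{d+2}\ge\delta^2$ and $j\le L$. Put $\eta=\delta\sqrt m/r$ in case (i) and $\eta=\delta/r$ in case (ii). In both cases $\delta\le\eta\le1$. Let $\ell\ge1$ be the first level with $h_\ell\le\eta$. Then $h_\ell\ge\eta/2$ and $\ell\le L$. Set
\[
W_0=\delta^{-2}(1+r^2h_\ell^{-\zeta}),\qquad N_l=\lceil W_0h_l^\zeta\rceil,\qquad n=\lceil e^{\Phi^*}\log(1/\delta)\rceil .
\]
For $l\le\ell$, let $r_l=2^{-j_l}$ be the largest number of the form $2^{-i}$, $i\ge0$, with $r_l^2\le\delta^2W_0h_l^\zeta$. Then $r_1\ge\dots\ge r_\ell\ge r$, and
\begin{equation}\label{eq:two}
r_lN_l^{-1/2}\le\delta\quad(l\le\ell),\qquad h_lN_l^{-1/2}\le\delta\quad(l\le L).
\end{equation}
The budget is $\lesssim n\sum_{l\le L}N_lh_l^{-\zeta}\lesssim L^2W_0$, because $h_L^{-\zeta}\lesssim\delta^{-2}$. Substituting $\eta$ gives the stated budgets.

\emph{Variance.} Let $\varphi\in\Lip$ and condition on the fit. The particles are independent, and $\|X_l^i-X_{l-1}^i\|\le2\sqrt d\,r_l$ for $l\ge2$. By Minkowski's inequality and \eqref{eq:two}, the standard deviation of the estimator is
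\[
\lesssim N_0^{-1/2}+N_1^{-1/2}+\sum_{l=2}^\ell r_lN_l^{-1/2}\lesssim L\delta .
\]
Its mean is that of $\varphi(X_\ell^1)$.

\emph{The law of the last particle.} Let $R_l(x,\cdot)$ be $\pi_l$ conditioned on the cube of $\Qa_{j_l}$ that contains $x$. Away from the waiting atoms, the acceptance probability is $\min\{1,\gamma_l(y)/\gamma_l(x)\}\ge\gamma_l(y)$, so $M_l(x,\cdot)\ge e^{-\Phi^*}R_l(x,\cdot)$. Since $R_l(x,\cdot)$ is invariant, $M_l^n(x,\cdot)$ is within $(1-e^{-\Phi^*})^n\le\delta$ of it in total variation. Replacing $M_l^n$ by $R_l$ at these points changes the mean by $\lesssim L\delta$.

Write $R_{l:\ell}=R_l\cdots R_\ell$, which is the identity if $l>\ell$. The atoms are almost surely distinct, so after this replacement $X_\ell^1$ has law
\[
\mu=\widehat Z^{-1}\sum_{l=1}^L\widehat F_lR_{l:\ell},\qquad\widehat Z=\sum_{l=1}^L\widehat F_l(\X)\ge e^{-\Phi^*-c_\Phi}.
\]
By \eqref{eq:f}, $F_1+\dots+F_l$ is invariant for $R_l$. Induction then gives $\sum_lF_lR_{l:\ell}=\sum_lF_l\propto\pi_L$. With $u_l=R_{l:\ell}\{\varphi-\pi_L(\varphi)\}$, it follows that
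\begin{equation}\label{eq:bias}
\mu(\varphi)-\pi_L(\varphi)=\widehat Z^{-1}\sum_{l=1}^L(\widehat F_l-F_l)(u_l).
\end{equation}
The functions $u_l$ are not random and are bounded by $2\sqrt d$. Also $|\pi_L(\varphi)-\pi(\varphi)|\lesssim h_L\le\delta$ by \ref{H1}.

\emph{Rounding.} Round each weight up to a multiple of $\delta/(Lm)$. Move each atom by at most $\delta$, inside its cube, to a regular grid with $\mathcal O(L/\delta)$ points per side, using different grid points for different levels. The at most $Lm$ atoms and weights then take $\mathcal O(L)$ bits each. Atoms of levels $l\le\ell$ affect $\mu$ only through their cubes, and the other atoms are not moved by the chain. So rounding changes $\mu(\varphi)$ by $\lesssim\delta$, uniformly in $\varphi$. The bounds on the variance and on the replacement of $M_l^n$ are unaffected. It remains to bound \eqref{eq:bias} for the unrounded fit.

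\emph{Case (i).} Fix $\varphi$. The $L^2$ norm of $(\widetilde F_l-F_l)(u_l)$ is $\lesssim h_lN_l^{-1/2}\le\delta$. For $l\le\ell$, the function $u_l$ is constant on the cubes of $\Qa_j$, so $(\widehat F_l-\widetilde F_l)(u_l)=0$. For $l>\ell$ and given $\widetilde F_l$, this difference is a sum over $Q$ of independent centered terms bounded by $2\sqrt d\,r\widetilde F_l(Q)$. Its second moment is therefore
\[
\lesssim r^2\sum_Q\E\big[\widetilde F_l(Q)^2\big]\lesssim r^2h_l^2(m^{-1}+N_l^{-1}).
\]
Since $\sum_{l>\ell}rh_lm^{-1/2}\le r\eta m^{-1/2}=\delta$, the $L^2$ norm of \eqref{eq:bias} is $\lesssim L\delta$.

\emph{Case (ii).} We use the dyadic decomposition that is standard for empirical Wasserstein distances \cite{fg}. For $l>\ell$ set $j_l=j$ and $r_l=r$. The kernel $R_{l:\ell}$ never leaves a cube of $\Qa_{j_l}$. Hence $u_l$ oscillates by at most $2\sqrt d\,2^{-i}$ on each cube of $\Qa_i$, for $i\le j_l$. If $l\le\ell$, it is constant on the cubes of $\Qa_{j_l}$. Telescoping its averages over $\Qa_0,\dots,\Qa_{j_l}$ gives
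\[
\sup_{\varphi\in\Lip}|(\widehat F_l-F_l)(u_l)|\lesssim\sum_{i=0}^{j_l}2^{-i}\sum_{Q\in\Qa_i}|\widetilde F_l(Q)-F_l(Q)|+rh_l\mathbf 1_{\{l>\ell\}}.
\]
The last terms sum to at most $r\eta=\delta$. For $Q\in\Qa_i$, the $L^2$ norm of $\widetilde F_l(Q)-F_l(Q)$ is $\lesssim h_l2^{-id/2}N_l^{-1/2}$. The double sum thus has $L^2$ norm
\[
\lesssim L\,h_lN_l^{-1/2}\max\{1,r_l^{1-d/2}\}.
\]
By \eqref{eq:two}, it suffices to show that $h_lN_l^{-1/2}r_l^{1-d/2}\lesssim\delta$. We use the inequality $h_\ell\le\delta/r\le r^{d/2}$.

For $l>\ell$, since $\zeta<2$ and $W_0\ge\delta^{-2}r^2h_\ell^{-\zeta}$,
\[
h_lN_l^{-1/2}r^{1-d/2}\le h_\ell^{1-\zeta/2}W_0^{-1/2}r^{1-d/2}\le\delta h_\ell r^{-d/2}\le\delta .
\]
For $l\le\ell$, by \eqref{eq:two} we need only $h_l\lesssim r_l^{d/2}$. This is clear if $r_l=1$. Otherwise
\[
4r_l^2\ge\delta^2W_0h_l^\zeta=h_l^\zeta+r^2(h_l/h_\ell)^\zeta\ge h_l^{4/d}.
\]
The last inequality uses the first summand if $\zeta\le4/d$. If $\zeta>4/d$, it uses the second summand and $r^2\ge h_\ell^{4/d}$. Summing over $l$, the supremum over $\varphi$ of \eqref{eq:bias} has $L^2$ norm $\lesssim L^2\delta$.
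\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:frozen}]
Apply Proposition~\ref{prop:upper} with $\delta'=\delta/\log^3(1/\delta)$ in place of $\delta$, so that the error is at most $\delta$ when $\delta$ is small. Let $C_1mL^2$ bound the size. If $B\ge C_1L^2$, take the largest $m=2^{jd}$ that does not exceed $\min\{B/(C_1L^2),\delta'^{-2d/(d+2)}\}$. The budgets are then as claimed. For Theorem~\ref{thm:main} we use that $\kappa\ge\zeta(d+2)/(2d)$, so that $\delta'^{-\zeta}m^{-\kappa}\lesssim1$ when $m\asymp\delta'^{-2d/(d+2)}$.

If $B<C_1L^2$, use no fit. Run $\lceil\delta'^{-2}\rceil$ independent chains for $n$ steps at level $L$, with uniform proposals on $\X$, and average over their endpoints. By the minorization in the proof of Proposition~\ref{prop:upper}, the error is $\lesssim\delta'$. The budget is $\lesssim L\delta'^{-2-\zeta}$, which is within the claimed bounds for such $B$.
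\end{proof}

\end{document}
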